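# Local Sampling and Optimal Reconstruction in Mallows Models for Top-$k$ Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ Mallows model of Chierichetti, Dasgupta, Haddadan, Kumar and Lattanzi is a distribution on ordered lists of $k$ out of $n$ elements. Its published exact samplers take time exponential in $k$, and any sampler that writes down its list takes time $\Omega(k)$. We show that an exact sample can be explored, in any adaptive order, in expected time $O(\log k\log\log k)$ per query for all values of the parameters. For the queries we support, this is within a factor $O((\log\log k)^2)$ of a cell-probe lower bound. We also determine, for fixed noise parameters and up to a constant factor, how many samples are needed to reconstruct the center with high probability.

## 1 Introduction

A ranked list is often consulted without being read in full. A simulated customer who chooses among five products needs only the positions of those five. A comparison of two search engines may need only the number of results that their first pages share. When the list is random, one would like to pay for the part that is inspected and nothing more.

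Chierichetti et al. [6] extended the Mallows model from permutations to top-$k$ lists. They gave an exact sampler with running time $O(k^24^k+k^2\log n)$ and an approximate sampler based on a Markov chain, with a stated relaxation time of $O(k^5\log k)$. They also showed that, at a fixed noise level, $O((n-k)\log n)$ samples suffice to recover the center. The fastest published exact sampler we know of is due to Haddadan and Ahmadian [15]. It spends time $O(k2^{\min(k,n-k)})$ on preprocessing and then $O(k\log n)$ on each list.

**Our contributions.** Our main result (Theorem 5) is an exact sampler that runs in time sublinear in the length of the list. After a set-up of expected time $O(\log k)$, it answers three kinds of queries about one random list: which element is at a given position, where a given element is, and how much a prefix of the list overlaps a prefix of the center. Each query takes $O(\log k\log\log k)$ expected arithmetic operations, regardless of $n$ and the noise level.

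Thus any $t$ entries of a sample cost $O(t\log k\log\log k)$. The case $t=k$ already removes the exponential factors above. With fair coins and finite precision, the sampler remains exact and each query takes time polynomial in the binary length of the parameters. We know of no earlier polylogarithmic bound of this kind at all noise levels, even for the classic Mallows model $k=n$. Theorem 6 shows that a sampler with the same guarantees needs $\Omega(\log k/\log\log k)$ time per query.

We then turn to reconstruction. For a fixed decay $\beta$ and tie penalty $p$, and failure probability $\delta\le\min(1/n,1/8)$, Theorem 9 shows that the sample complexity is
$$\Theta\Big(\big((n-k)^{1/(2+2p)}+(n-k)e^{-(1+2p)\beta k}\big)\log\tfrac1\delta\Big).$$
The bound of [6] is therefore optimal for constant $k$, but it is off by a polynomial factor once $k$ is logarithmic in $n$. For example, when $p=1/2$ and $k\ge(\ln n)/(3\beta)$, it suffices to have $O(n^{1/3}\log n)$ samples.

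**Related work.** The sampler of [15] also handles a weighted version of the model, which we do not consider. Collas and Irurozki [7] sample in quasi-linear time from a different model, the prefix of a Mallows permutation.

Query access to huge random objects was introduced by Goldreich, Goldwasser and Nussboim [12]. Biswas, Rubinfeld and Yodpinyanee [2] developed it further, including for lattice paths revealed a few points at a time. The construction closest to ours is that of Granboulan and Pornin [13], who evaluate a *uniform* permutation through recursive hypergeometric splits. We use the same recursion, known in data structures as a wavelet tree [14]. Under the Mallows measure the splits follow $q$-hypergeometric laws; see, e.g., [3].

To draw these splits we build on rejection samplers for log-concave sequences [9, 5], and we take the doubly logarithmic search for the scale from [5]. Those samplers evaluate the target weights, which here are long products. We avoid this with Poisson thinning, as used in exact simulation [1] and first-order rejection sampling [4], in a form related to dynamic thinning [8].

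## 2 Preliminaries

Let $1\le k\le n$ and $[n]=\{1,\dots,n\}$. A *top-$k$ list* is a sequence $\tau=(\tau(1),\dots,\tau(k))$ of distinct elements of $[n]$. We write $x>_\tau y$ if $x$ occurs in $\tau$ and $y$ occurs later or not at all. Two absent elements are *tied*.

For $p\ge0$, the distance $K^{(p)}(\tau,\tau')$ of [10] is a sum over the pairs of elements of $\tau\cup\tau'$. A pair costs $1$ if the lists order it in opposite ways, and $p$ if exactly one list ties it. For $\beta>0$ put $q=e^{-\beta}$. The *top-$k$ Mallows model* $\mathcal M_\beta$ with center $\tau^*$ is given by
$$\Pr[\tau]\propto q^{K^{(p)}(\tau^*,\tau)}.$$
As in [6], we name the elements so that $\tau^*=(1,\dots,k)$, and we call the elements larger than $k$ *outsiders*. If $\tau$ contains $m$ outsiders, then it misses $m$ elements of the center. Each of these two groups contributes $\binom m2$ pairs of cost $p$. So, if $D(\tau)$ is the number of oppositely ordered pairs,
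$$K^{(p)}(\tau^*,\tau)=D(\tau)+p\,m(m-1).\tag{1}$$

For a sequence $w$, let $\operatorname{inv}(w)$ count the pairs $i<j$ with $w_i>w_j$. Define
$$\langle t\rangle=\frac{1-q^t}{1-q},\qquad \langle t\rangle!=\langle1\rangle\cdots\langle t\rangle,\qquad B(a,b)=\frac{\langle a+b\rangle!}{\langle a\rangle!\,\langle b\rangle!}.$$
Let $\mathcal S(\ell)$ be the law proportional to $q^{\operatorname{inv}}$ on permutations of $[\ell]$. Let $\mathcal W(a,b)$ be the law proportional to $q^{\operatorname{inv}}$ on words with $a$ zeros and $b$ ones. Their normalizing constants are $\langle\ell\rangle!$ and $B(a,b)$, respectively [17, Chapter 1].

**Definition 1** (Local sampler)**.** *A local sampler receives $n,k,\beta,p$ and answers the following queries about a list $\tau$:*

- *$\mathrm{Element}(i)$ returns $\tau(i)$, for $i\in[k]$;*
- *$\mathrm{Position}(x)$ returns the position of $x\in[n]$ in $\tau$, or reports that it is absent;*
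- *$\mathrm{Overlap}(i,x)$ returns $|\{j\le i:\tau(j)\le x\}|$, for $i,x\in[k]$.*

*It is exact if, for every adaptive choice of queries, the answers have the same joint law as if $\tau\sim\mathcal M_\beta$ had been drawn in advance.*

We measure time in two ways. In the *arithmetic model*, real arithmetic, comparison, rounding, $\exp$, $\ln$ and a uniform draw from $[0,1]$ each cost one unit. In the *bit model*, $\beta$ and $p$ are rational, randomness comes from fair coins, and we count bit operations. There $L$ denotes the total binary length of $n,k,\beta,p$. In both models, memory is random-access and initially zero, and space is the number of cells written. Logarithms in running times are taken to be at least $1$. Proofs are collected in the supplementary material.

## 3 Efficient sampling

We reduce a random list to independent random binary words, and then reveal each word only where it is queried. Each step of this revelation is one draw from a log-concave sequence.

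### 3.1 A product form

We encode a list $\tau$ with $m$ outsiders by four objects.

- The word $u\in\{0,1\}^k$ has $u_x=1$ when the center element $x$ is missing from $\tau$.
- The word $v\in\{0,1\}^k$ has $v_i=1$ when $\tau(i)$ is an outsider.
- The permutation $\sigma$ of $[k-m]$ records the order of the center elements present: the $j$th to appear is the $\sigma(j)$th smallest of them.
- The injection $f:[m]\to[n-k]$ names the outsiders: the $j$th to appear is $k+f(j)$.

The words $u,v$ carry the same information as the sets $P,Q$ that are enumerated in [6]. The next lemma makes the enumeration unnecessary.

**Lemma 1.** *Under $\mathcal M_\beta$, the number of outsiders $m\in\{0,\dots,\min(k,n-k)\}$ has probabilities proportional to weights $Z_m$ that satisfy*
$$\frac{Z_{m+1}}{Z_m}=(n-k-m)\,q^{2(1+p)m+1}\,\frac{\langle k-m\rangle}{\langle m+1\rangle^2}.\tag{2}$$
*Given $m$, the objects $u,v,\sigma,f$ are independent, with $u,v\sim\mathcal W(k-m,m)$, $\sigma\sim\mathcal S(k-m)$ and $f$ uniform.*

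### 3.2 Exact sampling with consecutive ratios

A weight $Z_m$ is a product of order $k$ factors, which is too many to multiply out. The ratio (2), in contrast, is a short expression that decreases with $m$. We show that such ratios are all a sampler needs.

**Lemma 2.** *Let $\omega_0,\dots,\omega_s>0$ be weights whose slopes $d(x)=\ln(\omega_x/\omega_{x+1})$ are nondecreasing. One can draw $x$ with probability exactly proportional to $\omega_x$:*

*(i) in expected time $O(\log\log s)$ in the arithmetic model, if a mode is given and each slope can be evaluated in constant time;*

*(ii) in expected time $\operatorname{poly}(L)$ in the bit model, if $s\le2^L$ and each slope can be computed deterministically to within $2^{-r}$ in time $\operatorname{poly}(L+r)$.*

### 3.3 Local sampling with checkpoints

For a binary word, let $\operatorname{rank}(i)$ be the number of zeros among its first $i$ letters. Let $\operatorname{select}_c(j)$ be the position of the $j$th occurrence of the letter $c$. We answer these queries by storing the letter counts of a few prefixes, which we call *checkpoints*.

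**Lemma 3.** *Let $a+b\le k$. After a constant-time set-up, rank and select queries about a word drawn from $\mathcal W(a,b)$ can be answered exactly. From every reachable state, a query takes expected time $O(\log\log k)$ in the arithmetic model and writes $O(\log\log k)$ new cells. In the bit model it takes expected time $\operatorname{poly}(L)$.*

Next we break a Mallows permutation into such words.

**Lemma 4.** *A permutation $\sigma\sim\mathcal S(\ell)$ can be represented by a binary tree of independent words, each with a law $\mathcal W(a,b)$ determined by its node, where $a+b\le\ell$. Each of $\sigma(i)$, $\sigma^{-1}(x)$ and $C_\sigma(i,x)=|\{j\le i:\sigma(j)\le x\}|$ can be computed with $O(\log\ell)$ rank and select queries along one path from the root.*

Together these lemmas give the main result.

**Theorem 5.** *There is an exact local sampler for $\mathcal M_\beta$ with the following guarantees for all $n\ge k\ge1$, $\beta>0$ and $p\ge0$. All hidden constants are absolute.*

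*(i) In the arithmetic model, the set-up takes expected time $O(\log k)$. From every reachable state, a query takes expected time $O(\log k\log\log k)$ and writes $O(\log k\log\log k)$ new cells. Apart from the parameters, only $O(\log n)$-bit integers are kept between queries.*

*(ii) In the bit model, the set-up and each query take expected time $\operatorname{poly}(L)$.*

The bounds of [6, 15] include the cost $O(\log n)$ of drawing the name of an outsider. Charging this cost here adds $O(\log n)$ per query in (i).

### 3.4 A lower bound

The time bound of Theorem 5 holds whatever the earlier answers were. A sampler with this property is also a data structure for every list that it might produce. This lets us apply a lower bound of Pătraşcu [16].

**Theorem 6.** *Let $n\le k^{O(1)}$, and let $\beta,p$ be arbitrary. Suppose an exact local sampler keeps its state in cells whose contents and addresses have $O(\log k)$ bits, and has written at most $t\cdot\operatorname{polylog}(k)$ cells after $t\ge1$ queries. If every query from every reachable state probes at most $T$ cells in expectation, then $T=\Omega(\log k/\log\log k)$.*

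## 4 Reconstruction

We now ask how many independent samples determine an unknown center. The algorithm is the Condorcet rule of [6]. An element $x$ *beats* $y$ if more samples have $x>_\tau y$ than $y>_\tau x$, and the rule outputs the $k$ elements with the most wins, in decreasing order of wins. We show that its performance is governed by the probability of seeing the last element of the center,
$$\alpha=\Pr[k\in\tau].$$
We first need a swapping inequality, which is Lemma 7 of [6], and a consequence of it.

**Lemma 7.** *If $x\in[k]$ and $x<y\le n$, then $\Pr[y>_\tau x]\le q\Pr[x>_\tau y]$. Moreover, $\Pr[x\in\tau]\ge\alpha$ for all $x\in[k]$.*

For fixed $\beta$, the analysis in [6] uses $\alpha=\Omega(1/(n-k))$. The product form gives the true order.

**Lemma 8.** *We have $\alpha=\mathbf E\big[q^m\langle k-m\rangle/\langle k\rangle\big]$. For $k<n$, with constants depending only on $\beta$ and $p$,*
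$$1/\alpha=\Theta\big((n-k)^{1/(2+2p)}+(n-k)e^{-(1+2p)\beta k}\big).$$

**Theorem 9.** *Let $k\ge2$, $0<\delta\le1/8$ and $\Lambda=\alpha(1-e^{-\beta/2})^2$.*

*(i) The Condorcet rule recovers the center with probability at least $1-\delta$ from any $N\ge2\Lambda^{-1}\ln(nk/\delta)$ samples.*

*(ii) An algorithm that recovers every center from $N$ samples with probability at least $1-\delta$ needs $N\ge\frac12e^{-3\beta/2}\Lambda^{-1}\ln\frac1{4\delta}$, even if it knows $\beta$ and $p$.*

*Consequently, for $\beta=O(1)$ and $\delta\le1/n$, the sample complexity is $\Theta\big(\log(1/\delta)/(\alpha\beta^2)\big)$.*

Substituting Lemma 8 gives the formula in the introduction. Part (ii) also shows that $\Omega(\beta^{-2})$ samples are needed as $\beta\to0$. The bound in Theorem 9 of [6], which grows like $1/\beta$, therefore cannot hold uniformly in $\beta$.

## 5 Conclusions

An exact sample from the top-$k$ Mallows model can be explored at nearly logarithmic cost per query, and the Condorcet rule recovers the center from an optimal number of samples when $\beta$ is bounded. Our lower bound on query time uses Overlap queries and a guarantee from every state, so Element and Position queries alone may admit a faster sampler. Local sampling for the weighted model of [15] also remains open.

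## References

[1] A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.

[2] A. S. Biswas, R. Rubinfeld, and A. Yodpinyanee. Local access to huge random objects through partial sampling. In *ITCS*, 2020.

[3] A. Bufetov and K. Chen. Local central limit theorem for Mallows measure. arXiv:2409.10415, 2024.

[4] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[5] S. Chewi, P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166, 2021.

[6] F. Chierichetti, A. Dasgupta, S. Haddadan, R. Kumar, and S. Lattanzi. Mallows models for top-$k$ lists. In *NeurIPS*, 2018.

[7] F. Collas and E. Irurozki. Concentric mixtures of Mallows models for top-$k$ rankings: sampling and identifiability. In *ICML*, 2021.

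[8] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[9] L. Devroye. A simple generator for discrete log-concave distributions. *Computing*, 1987.

[10] R. Fagin, R. Kumar, and D. Sivakumar. Comparing top $k$ lists. *SIAM J. Discrete Math.*, 2003.

[11] M. L. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM*, 1984.

[12] O. Goldreich, S. Goldwasser, and A. Nussboim. On the implementation of huge random objects. *SIAM J. Comput.*, 2010.

[13] L. Granboulan and T. Pornin. Perfect block ciphers with small blocks. In *FSE*, 2007.

[14] R. Grossi, A. Gupta, and J. S. Vitter. High-order entropy-compressed text indexes. In *SODA*, 2003.

[15] S. Haddadan and S. Ahmadian. Generalized top-$k$ Mallows model for ranked choices. In *NeurIPS*, 2025. arXiv:2510.22040.

[16] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 2011. Numbering as in arXiv:1010.3783.

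[17] R. P. Stanley. *Enumerative Combinatorics*, Volume 1, 2nd edition. Cambridge University Press, 2012.

[18] P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. *Inform. Process. Lett.*, 1977.

# Supplementary material

## A Proofs for Section 3.1

### A.1 Proof of Lemma 1

For each $m$, the encoding is a bijection onto all quadruples in which $u$ and $v$ have $m$ ones. An oppositely ordered pair is a pair $x<y$ with $x\le k$ and $y>_\tau x$. In particular $y\in\tau$, so there are four kinds:

- $x$ is present and $y$ is in the center, giving $\operatorname{inv}(\sigma)$ pairs;
- $x$ is missing and $y$ is in the center, giving $\operatorname{inv}(u)$ pairs;
- $x$ is present and $y$ is an outsider, giving $\operatorname{inv}(v)$ pairs;
- $x$ is missing and $y$ is an outsider, giving $m^2$ pairs.

By (1), the weight of $\tau$ is $q^{m^2+pm(m-1)}q^{\operatorname{inv}(u)}q^{\operatorname{inv}(v)}q^{\operatorname{inv}(\sigma)}$. This proves the statement about the conditional law. Summing over the quadruples gives
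$$Z_m=\frac{(n-k)!}{(n-k-m)!}\,q^{m^2+pm(m-1)}\,B(k-m,m)^2\,\langle k-m\rangle!.$$
Now (2) follows from $B(k-m-1,m+1)/B(k-m,m)=\langle k-m\rangle/\langle m+1\rangle$. $\square$

## B Proofs for Section 3.2

We use the following *Poisson test*. Given a trial that fails with probability $\varphi$, run a Poisson(1) number of independent copies, and pass if none fails. The test passes with probability $e^{-\varphi}$ and runs one trial in expectation. Throughout, we may assume $s\ge1$.

### B.1 Proof of Lemma 2(i)

*The proposal.* Let $x_0$ be the mode and scale the weights so that $\omega_{x_0}=1$. We treat the two sides of $x_0$ alike. On the right put $\Delta_i=d(x_0+i-1)$, and on the left put $\Delta_i=-d(x_0-i)$. Put $\Delta_i=\infty$ when the point at distance $i$ is out of range. Then $0\le\Delta_1\le\Delta_2\le\cdots$, and the point at distance $j$ has weight $\exp(-\sum_{i\le j}\Delta_i)$.

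On each side, let $h\in\{1,2,4,\dots\}$ be least with $h\Delta_h\ge1$. We have $h\le2s$, so binary search on the exponent finds $h$ in time $O(\log\log s)$. Define
$$c_i=\max(\Delta_i-1/h,0),\qquad g_i=\max(1-h\Delta_i,0),\qquad \theta_j=\frac1h\sum_{i\le j}g_i.$$
The $c_i$ are nondecreasing. The $g_i$ lie in $[0,1]$ and vanish for $i\ge h$, so $\theta_j\in[0,1]$. Since $\Delta_i=1/h+c_i-g_i/h$,
$$\exp\Big(-\sum_{i\le j}\Delta_i\Big)=e^{1-j/h}\cdot e^{-(1-\theta_j)}\cdot\exp\Big(-\sum_{i\le j}c_i\Big).\tag{3}$$

Propose $x_0$ with weight $1$, and the point at distance $j\ge1$ on each side with weight $e^{1-j/h}$. This takes constant time, because $j$ is geometric given the side. Always accept $x_0$, and always reject a point that is out of range. Accept any other point with probability equal to the product of the last two factors of (3). Repeat until a point is accepted. By (3), the output has the required law.

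Each side has proposal weight at most $eh\le e(2\lfloor h/2\rfloor+1)$. By the minimality of $h$, its first $\lfloor h/2\rfloor$ points are in range and each has target weight at least $1/e$. Counting $x_0$ as well, the total proposal weight is at most $\max(1+2e,2e^2)=2e^2$ times the total target weight. So the expected number of rounds is at most $2e^2$. It remains to perform the acceptance step in constant expected time.

*The second factor of (3).* Use a Poisson test whose trial picks $i\in[h]$ uniformly. The trial succeeds with probability $g_i$ if $i\le j$, and fails otherwise. Its failure probability is $1-\theta_j$, as required.

*The third factor of (3).* Cut $[j]$ into blocks from right to left, starting at $y=j$. The block with right end $y$ is $\{y-t+1,\dots,y\}$, where
$$t=\min\big(y,\max(1,\lfloor1/c_y\rfloor)\big),$$
and $t=y$ if $c_y=0$. If $t=1$, the block passes with probability $e^{-c_y}$. Otherwise $tc_i\le1$ throughout the block. We then use a Poisson test whose trial picks $i$ uniformly in the block and fails with probability $tc_i$.

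In both cases the block takes constant expected time and passes with probability $\exp(-\sum_{i\in\text{block}}c_i)$. We generate and test the blocks one at a time, and reject at the first that does not pass. All blocks pass with probability equal to the third factor.

*The number of blocks tested.* Condition on the side. Then $\Pr[j]=(1-e^{-1/h})e^{-(j-1)/h}\le1/h$ and $\mathbf E[j]\le2h$. Given $j$, the blocks are deterministic. Call a block *inner* if $t<y$. The number of blocks tested is at most one more than the number of inner blocks passed. An inner block has $t\ge1/(2c_y)$, and it is of at least one of the following types.

(a) $c_y\le2/h$. Then $t\ge h/4$, so there are at most $4j/h$ such blocks. Their expected number is at most $8$.

(b) $c_{y-t}\ge c_y/2$. Then the $c_i$ in the block sum to at least $tc_y/2\ge1/4$. The expected number of such blocks passed is at most $\sum_{r\ge1}e^{-r/4}\le4$.

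(c) $c_y>2/h$ and $c_{y-t}<c_y/2$. Then $c_{y-t}<2^r/h\le c_y$ for some integer $r\ge1$. So the block contains the index $y_r=\min\{i:c_i\ge2^r/h\}$, which does not depend on $j$. Given $j\ge y_r$, the block containing $y_r$ is reached and passed with probability at most $\exp(-(j-y_r+1)2^r/h)$. Averaged over $j$, this is at most
$$\frac1h\sum_{i\ge1}e^{-i2^r/h}\le2^{-r}.$$
Summing over $r$, the expected number of such blocks passed is at most $1$.

Hence at most $14$ blocks are tested in expectation, and a round takes constant expected time. Wald's identity completes the proof. $\square$

### B.2 Proof of Lemma 2(ii)

*Random primitives.* Suppose a bias can be computed to within $2^{-r}$ in time $\operatorname{poly}(L+r)$. We flip a coin with exactly this bias by comparing it with a uniform number whose bits are drawn one at a time. The comparison is undecided after $r$ bits with probability $O(2^{-r})$, so the expected time is $\operatorname{poly}(L)$.

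Uniform integers are drawn by rejection. For a Poisson(1) variable, propose $i\ge0$ with probability $2^{-i-1}$ and accept with probability $2^{i-1}/i!\le1$. For the geometric variable of B.1, write $j=hG+R$ with independent $G\ge0$ and $R\in[h]$. Here $\Pr[G=i]\propto e^{-i}$, which needs only coins of bias $1/e$. We obtain $R$ by accepting a uniform proposal with probability $e^{-R/h}\ge1/e$.

If the slopes are rationals computable exactly in time $\operatorname{poly}(L)$, then binary search finds a mode. Every step of B.1 is then exact rational arithmetic or one of these primitives. This proves (ii) for such slopes, and we reduce the general case to it.

*Rounding the slopes.* Let $\eta=1/(2s^2)$. Let $\hat d(x)$ be a deterministically computed rational within $\eta$ of $d(x)$, and set
$$\tilde d(x)=\hat d(x)-(2(s-x)-1)\eta\qquad(0\le x<s).$$
Then $\tilde d(x+1)-\tilde d(x)=\hat d(x+1)-\hat d(x)+2\eta\ge0$, and $0\le d(x)-\tilde d(x)\le2s\eta=1/s$.

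By the rational case, we can draw $x$ with probability proportional to $\exp(-\sum_{y<x}\tilde d(y))$. We accept it by a Poisson test whose trial picks $y\in\{0,\dots,s-1\}$ uniformly. The trial fails with probability $s(d(y)-\tilde d(y))$ if $y<x$, and succeeds if $y\ge x$. The acceptance probability is
$$\exp\Big(-\sum_{y<x}\big(d(y)-\tilde d(y)\big)\Big)\ge1/e.$$
Thus at most $e$ rounds are needed in expectation, and the output has probability proportional to $\exp(-\sum_{y<x}d(y))=\omega_x/\omega_0$. $\square$

## C Proofs for Section 3.3

### C.1 Proof of Lemma 3

A checkpoint records the numbers of zeros and ones in a prefix. We start with the empty prefix and the whole word. Consecutive checkpoints delimit *pieces*.

Imagine that the word is drawn in advance and that each new checkpoint is read off it. We maintain the following invariant: given everything read so far, the pieces are independent, and each has the law $\mathcal W$ for its letter counts. The algorithm draws each new checkpoint from its conditional law instead of reading it. The next query depends only on what has been read and on the user's own randomness. By induction, the two procedures therefore give the same joint law of answers.

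The invariant rests on the identity
$$\operatorname{inv}(w'w'')=\operatorname{inv}(w')+\operatorname{inv}(w'')+\operatorname{ones}(w')\cdot\operatorname{zeros}(w'').\tag{4}$$

*Finding the piece.* We index the checkpoints by three keys: length, number of zeros and number of ones. For each key value we store the first and last checkpoints that have it. The piece containing the $j$th zero runs from the last checkpoint with fewer than $j$ zeros to the first with at least $j$. The other searches are analogous.

Each search is a predecessor and a successor query on $\{0,\dots,k\}$. A van Emde Boas tree supports these queries and insertions in worst-case time $O(\log\log k)$ [18]. Since memory is initially zero, an empty tree or subtree is created in constant time by reserving addresses.

From now on, $a,b$ are the letter counts of the piece found, and $i,j$ are measured within that piece.

*Rank.* If position $i$ is a checkpoint, the answer is known. Otherwise let $x$ be the number of zeros among the first $i$ letters, so that $\max(0,i-b)\le x\le\min(a,i)$. By (4), its law has weights and ratios
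$$\omega_x=B(x,i-x)\,B(a-x,b-i+x)\,q^{(i-x)(a-x)},$$
$$\frac{\omega_{x+1}}{\omega_x}=q^{2x+1-i-a}\,\frac{\langle i-x\rangle\langle a-x\rangle}{\langle x+1\rangle\langle b-i+x+1\rangle}.\tag{5}$$
The ratio decreases with $x$. We draw $x$ and insert the checkpoint. By (4), given $x$, the two new pieces are independent and have the required laws.

*Select.* Let $x\in\{0,\dots,b\}$ be the number of ones before the $j$th zero. The piece has the form $w'0w''$, where $w'$ has $j-1$ zeros and $x$ ones. By (4),
$$\omega_x=B(j-1,x)\,B(a-j,b-x)\,q^{x(a-j+1)},$$
$$\frac{\omega_{x+1}}{\omega_x}=q^{a-j+1}\,\frac{\langle j+x\rangle}{\langle x+1\rangle}\cdot\frac{\langle b-x\rangle}{\langle a-j+b-x\rangle}.\tag{6}$$
For $c\ge0$, the quotient $\langle t+c\rangle/\langle t\rangle=1+\langle c\rangle q^t/\langle t\rangle$ is nonincreasing in $t>0$. So both fractions in (6) are nonincreasing in $x$. We draw $x$ and insert checkpoints just before and just after the zero. Again (4) preserves the invariant.

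Reversing a word and exchanging its two letters preserves $\operatorname{inv}$. This maps $\mathcal W(a,b)$ to $\mathcal W(b,a)$ and the $j$th one to the $(b+1-j)$th zero, so the same draw serves for $\operatorname{select}_1$.

*Cost in the arithmetic model.* By Lemma 2(i), it suffices to find a mode in constant time. Suppose the range is $x_-\le x\le x_+$ with $x_-<x_+$. The right side $R(x)$ of (5) or (6) is continuous and nonincreasing on the real interval $[x_-,x_+-1]$. If $R(x_-)\le1$, then $x_-$ is a mode. If $R(x_+-1)\ge1$, then $x_+$ is a mode. Otherwise $R(\xi)=1$ for some $\xi$ in the interval, and $\lceil\xi\rceil$ is a mode.

In the variable $z=q^x$, the two ratios are
$$q^{1-i-a}\frac{(z-q^i)(z-q^a)}{(1-qz)(1-q^{b-i+1}z)}\qquad\text{and}\qquad q^{a-j+1}\frac{(1-q^jz)(z-q^b)}{(1-qz)(z-q^{a-j+b})}.$$
Hence $R=1$ is an equation of degree at most two in $z$. It is not an identity, since $R(x_-)>1$. So $\xi$ can be computed in constant time.

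*Cost in the bit model.* The logarithms of (2), (5) and (6) are signed sums of a bounded number of terms. Each term is a rational of $O(L)$ bits, the logarithm of an integer in $[n]$, or $\ln(1-e^{-\beta t})$ with $t\in[k]$. Since $\beta\ge2^{-L}$, we have $1-e^{-\beta t}\ge2^{-L-1}$. It therefore suffices to compute $e^{-\beta t}$ to $r+O(L)$ binary places to get the last kind of term to within $2^{-r}$. Thus Lemma 2(ii) applies. $\square$

### C.2 Proof of Lemma 4

For $\ell\le1$ the queries are trivial. For $\ell\ge2$, let $a=\lfloor\ell/2\rfloor$, and let $w_i=1$ exactly when $\sigma(i)>a$. Let $\sigma_0$ be the subsequence of values at most $a$. Let $\sigma_1$ be the subsequence of the other values, each reduced by $a$. The map $\sigma\mapsto(w,\sigma_0,\sigma_1)$ is a bijection, and
$$\operatorname{inv}(\sigma)=\operatorname{inv}(w)+\operatorname{inv}(\sigma_0)+\operatorname{inv}(\sigma_1).$$
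So the three parts are independent, with laws $\mathcal W(a,\ell-a)$, $\mathcal S(a)$ and $\mathcal S(\ell-a)$. We put $w$ at the root and recurse on $\sigma_0$ and $\sigma_1$.

Write $r=\operatorname{rank}(i)$ for the rank in $w$. The letter $w_i$ is determined by $r$ and $\operatorname{rank}(i-1)$. The queries satisfy
$$\sigma(i)=\begin{cases}\sigma_0(r)&w_i=0,\\ a+\sigma_1(i-r)&w_i=1,\end{cases}\qquad \sigma^{-1}(x)=\begin{cases}\operatorname{select}_0(\sigma_0^{-1}(x))&x\le a,\\ \operatorname{select}_1(\sigma_1^{-1}(x-a))&x>a,\end{cases}$$
$$C_\sigma(i,x)=\begin{cases}C_{\sigma_0}(r,x)&x\le a,\\ r+C_{\sigma_1}(i-r,x-a)&x>a,\end{cases}$$
where a count with a zero argument is $0$. Each formula makes one recursive call, and the depth is $\lceil\log_2\ell\rceil$. $\square$

### C.3 Proof of Theorem 5

The set-up draws $m$. The ratio (2) is decreasing, so binary search finds a mode in $O(\log k)$ steps and Lemma 2 applies. We maintain $u$, $v$ and the words that represent $\sigma$ by Lemma 3, creating each word when it is first visited.

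We take $f$ to be the restriction to $[m]$ of a uniform permutation $F$ of $[n-k]$, revealed by a lazy Fisher–Yates shuffle. A query to $F$ or $F^{-1}$ at an unmatched point matches it to a uniformly random unmatched point of the other side. The unmatched points of each side are kept in an array with an inverse index, where unwritten entries are read as the identity. A point is removed by swapping it with the last one. Each query takes a constant number of operations, and the unrevealed part of $F$ remains a uniform bijection.

Superscripts below indicate the word being queried.

- $\mathrm{Element}(i)$: let $r=\operatorname{rank}^v(i)$. If $v_i=0$, return $\operatorname{select}^u_0(\sigma(r))$. Otherwise return $k+F(i-r)$.
- $\mathrm{Position}(x)$ for $x\le k$: if $u_x=1$, report that $x$ is absent. Otherwise return $\operatorname{select}^v_0(\sigma^{-1}(\operatorname{rank}^u(x)))$.
- $\mathrm{Position}(x)$ for $x>k$: let $j=F^{-1}(x-k)$. If $j>m$, report that $x$ is absent. Otherwise return $\operatorname{select}^v_1(j)$.
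- $\mathrm{Overlap}(i,x)$: return $C_\sigma(\operatorname{rank}^v(i),\operatorname{rank}^u(x))$.

These are the correct answers for the list encoded by $(u,v,\sigma,f)$. By Lemmas 1 and 4, all the words and $F$ are independent given $m$. Each revelation concerns only one of them and preserves this independence. The induction in C.1 therefore applies to all of them together, and the sampler is exact.

A query makes $O(\log k)$ word queries and at most one query to $F$ or $F^{-1}$. Lemma 3 now gives the time and space bounds in both models. The state consists of counts, matched points and addresses, all bounded by a polynomial in $n$. $\square$

## D Proofs for Section 3.4

### D.1 Proof of Theorem 6

We use the following lower bound of Pătraşcu for two-dimensional range counting [16, Theorems 2 and 4, Reduction 5 and Appendix A].

> Suppose a multiset of at most $k$ points of $[k]^2$ is stored in $k\cdot\operatorname{polylog}(k)$ cells of $O(\log k)$ bits. A randomized algorithm that always correctly counts the points in a given quadrant $[i]\times[x]$ makes $\Omega(\log k/\log\log k)$ expected probes on some input and query.

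The proof in [16] runs many queries in parallel inside a bounded-error communication protocol. To apply it to expected time $T$, restart each query after $2T$ probes. The expected number of unfinished queries then at least halves every $2T$ rounds, so the expected communication grows by only a constant factor. Markov's inequality turns this into a bounded-error protocol.

Now take such a multiset and pad it to $k$ points with copies of $(k+1,k+1)$. Sort the points by each coordinate, breaking ties arbitrarily. Let $\pi$ be the permutation of $[k]$ that sends a point's rank in the first order to its rank in the second. Store two tables: $A_i$ is the number of points with first coordinate at most $i$, and $A'_x$ is the number with second coordinate at most $x$. The quadrant $[i]\times[x]$ contains exactly $C_\pi(A_i,A'_x)$ points.

As a top-$k$ list, $\pi$ has positive probability under $\mathcal M_\beta$. There are finitely many memory states. So some state is reached with positive probability by answering $\mathrm{Element}(1),\dots,\mathrm{Element}(k)$ according to $\pi$. By exactness, any Overlap query from this state is answered according to $\pi$ with probability $1$.

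The state has $k\cdot\operatorname{polylog}(k)$ written cells. Store them in a static dictionary with linear space and constant lookup time [11]. To count the points in a quadrant, return $0$ if $A_i=0$ or $A'_x=0$. Otherwise simulate $\mathrm{Overlap}(A_i,A'_x)$ from the stored state, keeping any writes in private scratch space and discarding them afterwards. This takes $O(T+1)$ expected probes, so $T=\Omega(\log k/\log\log k)$. $\square$

## E Proofs for Section 4

### E.1 Proof of Lemma 7

Suppose $x>_\tau y$, and let $\tau'$ be $\tau$ with the names $x$ and $y$ exchanged. Let $g_z$ and $h_z$ be the positions of an element $z$ in $\tau^*$ and in $\tau$, with the value $k+1$ if it is absent. Then $g_x<g_y$ and $h_x<h_y$.

Fix a third element $z$. An element with positions $(g,h)$ forms an oppositely ordered pair with $z$ exactly when
$$\phi(g,h)=\mathbf 1[g<g_z]\,\mathbf 1[h>h_z]+\mathbf 1[g>g_z]\,\mathbf 1[h<h_z]$$
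equals $1$. Each summand is a monotone function of $g$ times an oppositely monotone function of $h$. Hence
$$\phi(g_x,h_y)+\phi(g_y,h_x)\ge\phi(g_x,h_x)+\phi(g_y,h_y).$$
The pair $\{x,y\}$ itself becomes oppositely ordered, so $D(\tau')\ge D(\tau)+1$. The number of outsiders does not decrease, because only $x$ can leave the list. By (1), $\Pr[\tau']\le q\Pr[\tau]$.

The exchange is a bijection from $\{x>_\tau y\}$ to $\{y>_\tau x\}$, which proves the first claim. For $x<y=k$, it also maps $\{x\in\tau,\ k\notin\tau\}$ bijectively to $\{k\in\tau,\ x\notin\tau\}$, which proves the second. $\square$

### E.2 Proof of Lemma 8

The element $k$ is present exactly when $u$ ends in a zero. Given $m<k$, by Lemma 1 and (4) this has probability
$$q^m\frac{B(k-m-1,m)}{B(k-m,m)}=q^m\frac{\langle k-m\rangle}{\langle k\rangle}.$$
Given $m=k$, it has probability $0$. This proves the formula for $\alpha$.

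Below, constants depend only on $\beta$ and $p$. Put $r=n-k$, $\gamma=2(1+p)\beta$ and $\mu=\lfloor(\ln r)/\gamma\rfloor$, so that $r=\Theta(e^{\gamma\mu})$. Note that $1\le\langle t\rangle\le1/(1-q)$ for $t\ge1$.

If $\mu>r/2$, then $r$ is bounded. So are the range of $m$ and the ratios (2). Hence $\alpha\ge\Pr[m=0]=\Omega(1)$, and both sides of the claim are $\Theta(1)$.

Assume now that $\mu\le r/2$, and put $Y_m=q^mZ_m$. By (2), there is a constant $C$ such that the ratios $Z_{m+1}/Z_m$ and $Y_{m+1}/Y_m$, wherever defined, are at most $Ce^{\gamma(\mu-m)}$. For $m\le\mu$ they are also at least $C^{-1}e^{\gamma(\mu-m)}$.

Restrict either sequence to $m\le\kappa$, where $\kappa\in\{k-1,k\}$. By these bounds, a term at distance $j$ from the index $\min(\mu,\kappa)$ is at most $C^je^{-\gamma j(j-1)/2}$ times the term at that index. These factors are summable, so that term is a constant fraction of the sum. Since $\langle k-m\rangle/\langle k\rangle=\Theta(1)$ for $m<k$,
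$$\alpha=\Theta\left(\frac{\sum_{m\le k-1}Y_m}{\sum_{m\le k}Z_m}\right)=\Theta\left(\frac{Y_{\min(\mu,k-1)}}{Z_{\min(\mu,k)}}\right).$$
If $\mu<k$, this gives $1/\alpha=\Theta(q^{-\mu})=\Theta(r^{1/(2+2p)})$. If $\mu\ge k$, it gives $1/\alpha=\Theta(q^{-k}Z_k/Z_{k-1})=\Theta(re^{-(1+2p)\beta k})$. The second expression divided by the first is $\Theta(e^{(1+2p)\beta(\mu-k)})$. So in each case we have obtained the larger of the two, up to a constant factor. $\square$

### E.3 Proof of Theorem 9

(i) Fix $x\in[k]$ and $y>x$. For one sample, let $X$ be $1$ if $x>_\tau y$, be $-1$ if $y>_\tau x$, and be $0$ otherwise. Put $a=\Pr[X=1]$ and $b=\Pr[X=-1]$. Lemma 7 gives $b\le qa$ and $a+b\ge\alpha$, so $a\ge\alpha/2$. Therefore
$$\mathbf E\big[q^{X/2}\big]=1-a(1-\sqrt q)+b(q^{-1/2}-1)\le1-a(1-\sqrt q)^2\le e^{-\Lambda/2}.$$
The element $x$ fails to beat $y$ exactly when the sum of the $N$ copies of $X$ is at most $0$. By Markov's inequality, this has probability at most $e^{-N\Lambda/2}\le\delta/(nk)$. So, with probability at least $1-\delta$, every $x\in[k]$ beats every $y>x$. In that event each $x\in[k]$ has exactly $n-x$ wins, each outsider has at most $n-k-1$, and the rule outputs the center.

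(ii) We use Le Cam's two-point method. Let $P$ be the model with center $\tau^*$, and let $P'$ be the model whose center has $k-1$ and $k$ exchanged. The two have the same normalizing constant, and only the pair $\{k-1,k\}$ can be charged differently. Hence $P'(\tau)/P(\tau)$ equals $q$ if $k-1>_\tau k$, equals $1/q$ if $k>_\tau k-1$, and equals $1$ otherwise.

Let $a$ and $b$ be the $P$-probabilities of the first two events. Then $b\le\alpha$. Since $P'$ sums to $1$, we have $qa+b/q=a+b$, and so $a=b/q$. Thus
$$\rho:=\sum_\tau\sqrt{P(\tau)P'(\tau)}=1-\frac bq(1-\sqrt q)^2\ge1-e^\beta\Lambda.$$
Also $\rho\ge\sqrt q$, because $P'\ge qP$. It follows that $-\ln\rho\le(1-\rho)/\rho\le e^{3\beta/2}\Lambda$.

For any algorithm, the failure probabilities under the two centers sum to at least $\sum\min(P^{\otimes N},P'^{\otimes N})$. By the Cauchy–Schwarz inequality, this is at least $\rho^{2N}/2$. Hence $4\delta\ge\exp(-2Ne^{3\beta/2}\Lambda)$, which is (ii).

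Finally, if $\beta=O(1)$, then $\Lambda=\Theta(\alpha\beta^2)$. If $\delta\le\min(1/n,1/8)$, then $\ln(nk/\delta)\le3\ln(1/\delta)$ and $\ln\frac1{4\delta}\ge\frac13\ln(1/\delta)$. So the two bounds agree up to a constant factor. $\square$
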